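\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\AU}{\mathrm{AU}}
\newcommand{\TU}{\mathrm{TU}}
\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\diam}{diam}

\title{What Are the Robust and Additive Measures\\ of Credal Uncertainty?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Credal sets are a standard representation of epistemic uncertainty in machine learning, but there is no agreement on how to measure them. Sale, Caprio, and H\"ullermeier showed that volume fails for multi-class problems, in part because it is not robust in high dimensions. We turn robustness into an axiom and determine \emph{all} measures that are robust, monotone, additive, invariant under relabeling, and sub-additive with respect to a fair coin. Each depends on a credal set only through a planar convex set, formed by its attainable pairs of aleatoric and total entropy, and is a unique mixture of support values of that set. The normalized measures of epistemic uncertainty correspond to the probability laws on $[0,1]$ with mean $1/2$. Shannon capacity is the smallest of them, the difference of upper and lower entropy is the largest, and none is a function of volume, even for two classes. The coin axiom cannot be omitted: without it, there is a further robust and additive measure, which is invariant under all Fisher--Rao isometries.
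\end{abstract}

\section{Introduction}\label{sec:intro}
A classifier may be unsure about a label because the label is random, or because it does not know the law of the label. These two sources are called \textit{aleatoric} and \textit{epistemic} uncertainty (AU and EU), and they call for different responses, since more data helps only with the second \citep{hw}. A \textit{credal set}, that is, a convex set of candidate laws, records both \citep{walley}. To decide when to abstain or which instance to query, however, a learner has to reduce this set to a number.

\citet{sale} examined the most obvious choice, the volume. They tested it against a list of axioms and found that it does well for two classes and badly for more. In particular, when there are many classes, a slight displacement of the boundary of a credal set can remove almost all of its volume. Their analysis leaves two questions open. Which measures behave well for every number of classes? And can geometry play any part in such a measure?

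Subsequent work has proposed particular measures and verified their properties \citep{chau,gonzalez}. We solve the converse problem of finding every measure with a given list of properties. The property that makes this possible is the one whose absence \citet{sale} detected in the volume. Additivity passes a question about one credal set to its high powers, and robustness allows us to replace these powers by much simpler sets.

\textbf{Contributions.} Our main result, Theorem~\ref{thm:main}, is an integral representation of all measures that satisfy five axioms, none of which mentions entropy. It holds for strong independence, epistemic independence, and epistemic irrelevance alike. Theorem~\ref{thm:eu} specializes it to EU. It identifies the smallest and the largest measure, shows that capacity is the only one that cannot grow when classes are merged, and expresses every measure as a mixed area in the plane. Corollary~\ref{cor:tuau} characterizes upper and lower entropy. Theorem~\ref{thm:fr} gives a robust and additive measure that depends only on Fisher--Rao distances, and shows that our sub-additivity axiom is needed for the classification.

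\textbf{Structure of the paper.} Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:axioms} states the axioms and reviews earlier work. The results are in Section~\ref{sec:geometry}, and Section~\ref{sec:concl} discusses their scope. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:tools} states the standard facts on which they rely.

\section{Credal Sets in ML and AI}\label{sec:setting}
All label spaces are finite and nonempty, and $\log$ has base $2$. We write $S$ for Shannon entropy, $h(x)=-x\log x-(1-x)\log(1-x)$, and $\|p-q\|=\frac12\sum_y|p(y)-q(y)|$ for the total variation distance. The Hausdorff distance $d_H$ and the diameter refer to this metric.

\begin{definition}[Credal set]
A credal set on a label space $\cY$ is a nonempty compact convex set of probability vectors on $\cY$.
\end{definition}

A probability vector $p$ is identified with the \textit{precise} credal set $\{p\}$. We denote by $u_d$ the uniform law on $d$ labels and by $\Delta_d$ the \textit{vacuous} credal set of all laws on $d$ labels. Thus $u_2$ describes a coin known to be fair, and $\Delta_2$ a coin about which nothing is known.

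Two unrelated predictions $\cP$ and $\cQ$ can be combined in several ways \citep{couso}. \textit{Strong independence} and \textit{epistemic irrelevance} give, respectively,
\begin{align*}
\cP\otimes\cQ&\coloneqq\conv\{p\otimes q: p\in\cP,\ q\in\cQ\},\\
\cP\ltimes\cQ&\coloneqq\{(y,z)\mapsto p(y)q_y(z): p\in\cP,\ q_y\in\cQ\text{ for every }y\}.
\end{align*}
\textit{Epistemic independence} is irrelevance in both directions. Its joint laws are those that can be written both as $p(y)q_y(z)$ and as $q(z)p_z(y)$, with $p,p_z\in\cP$ and $q,q_y\in\cQ$. To treat all three notions at once, we call a \textit{product} any rule $\circ$ that assigns to each pair of credal sets a credal set with
\begin{equation}\label{eq:product}
\cP\otimes\cQ\subseteq\cP\circ\cQ\subseteq\cP\ltimes\cQ .
\end{equation}
Powers are defined by $\cP^{\circ 1}=\cP$ and $\cP^{\circ(n+1)}=\cP^{\circ n}\circ\cP$. If the second factor is precise, the three sets in \eqref{eq:product} coincide.

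\section{Axioms for Credal Uncertainty}\label{sec:axioms}
An \textit{uncertainty measure} is a real-valued function $U$ defined on the credal sets of all label spaces. Building on \citet{ak}, \citet{sale} list non-negativity and boundedness (A1), continuity (A2), monotonicity (A3), sub-additivity with respect to the two marginals of a joint credal set (A5), additivity (A6), and invariance under rotations and translations (A7). For EU they also require that $U$ tend to zero when upper and lower probabilities merge (A4').

We keep their numbering. Fix a product $\circ$.
\begin{itemize}
\item[A3] \textit{Monotonicity}: $U(\cQ)\le U(\cP)$ whenever $\cQ\subseteq\cP$.
\item[A5'] \textit{Sub-additivity for a fair coin}: $U(u_2\ltimes\cP)\le U(u_2)+U(\cP)$.
\item[A6] \textit{Additivity}: $U(\cP\circ\cQ)=U(\cP)+U(\cQ)$.
\item[A7'] \textit{Label invariance}: $U$ is unchanged when a credal set is carried to another label space by an injective map.
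\item[A8] \textit{Robustness}: if $\cP_n,\cQ_n$ are credal sets on $\cY_n$, with $|\cY_n|\to\infty$ and $d_H(\cP_n,\cQ_n)\to0$, then
\[
\frac{U(\cP_n)-U(\cQ_n)}{\log|\cY_n|}\longrightarrow 0 .
\]
\end{itemize}

\begin{definition}
An uncertainty measure is \emph{admissible} if it satisfies A3, A5', A6, A7', and A8. It is an \emph{EU measure} if, in addition, it vanishes on precise credal sets and $U(\Delta_2)=1$.
\end{definition}

Axiom A5' is a special case of A5, because the marginals of $u_2\ltimes\cP$ are $u_2$ and $\cP$. For EU, it says that tossing a fair coin, when the assessment is $\cP$ after either outcome, creates no ignorance. Axiom A7' retains only the rigid motions that come from renaming labels or adding impossible ones. We shall see that neither A5 nor A7 can be imposed in full.

Axiom A8 is our formalization of the concern in \citet[Section 4.2]{sale}. Additivity makes $\log d$ the natural scale for $d$ labels, and A8 asks that a small misspecification have a small effect on this scale. The volume, rescaled to equal $\log d$ on $\Delta_d$, violates it: contracting $\Delta_d$ by the factor $1-\epsilon$ moves it by at most $\epsilon$ and multiplies its volume by $(1-\epsilon)^{d-1}$. For single distributions and for quantum states, conditions of this kind are known as stability \citep{lesche} and asymptotic continuity \citep{donald}. We assume neither A1 nor A2.

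The established credal measures include the upper and lower entropies, $S^*(\cP)=\max_{p\in\cP}S(p)$ and $S_*(\cP)=\min_{p\in\cP}S(p)$, their difference \citep{akm}, and the generalized Hartley measure \citep{am}. \citet{harmanec} showed that $S^*$ is the smallest measure of total uncertainty for belief functions under a related system of axioms. Axioms for credal sets are studied by \citet{bk} and \citet{br}. For two classes, \citet{hds} justify the length of the probability interval axiomatically, and \citet{chau} and \citet{gonzalez} extend it to more classes by means of probability metrics. The latter leave additivity aside and point out that $S^*-S_*$ lacks an axiomatic foundation. We know of no earlier classification of the robust additive measures on credal sets.

Outside this field, \citet{mpst1,mpst2} characterized additive divergences and monotone additive statistics by comparing large samples and then representing a positive linear functional. See \citet{rubboli} for a recent result of this type on conditional entropies. We follow the same outline, and the main work lies in the comparison of credal sets.

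\section{Geometry of Robust Uncertainty Measures}\label{sec:geometry}
An \textit{ensemble} in $\cP$ is a finitely supported probability law $\pi$ on $\cP$. Its mean, total entropy, and aleatoric entropy are
\[
\bar p_\pi=\sum_p\pi(p)\,p,\qquad \TU(\pi)=S(\bar p_\pi),\qquad \AU(\pi)=\sum_p\pi(p)S(p).
\]
The difference $\TU(\pi)-\AU(\pi)$ is the mutual information used in Bayesian learning \citep{depeweg}. Its maximum over the ensembles in $\cP$ is the \textit{capacity} $C(\cP)$, that is, the Shannon capacity of the channel whose rows are the elements of $\cP$.

\begin{definition}[Uncertainty diagram]
The uncertainty diagram of a credal set $\cP$ is
\[
D(\cP)\coloneqq\{(\AU(\pi),\TU(\pi)):\pi\text{ is an ensemble in }\cP\}\subset\mathbb{R}^2,
\]
and its support values are
\[
F_\lambda(\cP)\coloneqq\max_{(a,t)\in D(\cP)}\big[\lambda t-(1-\lambda)a\big],\qquad\lambda\in[0,1].
\]
\end{definition}

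Regions of attainable entropy pairs also appear in \citet{christensen}, for equally weighted ensembles of a given size.

\begin{proposition}\label{prop:diagram}
The set $D(\cP)$ is compact and convex, and
\begin{equation}\label{eq:halfplanes}
D(\cP)=\{(a,t): a\le t\text{ and }\lambda t-(1-\lambda)a\le F_\lambda(\cP)\text{ for all }\lambda\in[0,1]\}.
\end{equation}
The function $\lambda\mapsto F_\lambda(\cP)$ is convex and continuous. We have $F_0=-S_*$, $F_{1/2}=C/2$, $F_1=S^*$, and
\begin{equation}\label{eq:values}
F_\lambda(p)=(2\lambda-1)S(p),\qquad F_\lambda(\Delta_d)=\lambda\log d .
\end{equation}
\end{proposition}

\subsection{All admissible measures}
However many labels there are, an admissible measure sees only this planar set.

\begin{proposition}\label{prop:compare}
If $U$ is admissible and $D(\cQ)\subseteq D(\cP)$, then $U(\cQ)\le U(\cP)$. The two credal sets may have different label spaces.
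\end{proposition}

The proof places a simplex, spanned by uniform laws with disjoint supports, between high powers of the two sets. The inclusions hold only approximately, and only after relabeling and adjoining auxiliary factors. Robustness absorbs the errors, and additivity cancels the auxiliary factors. From this comparison we obtain our main result.

\begin{theorem}\label{thm:main}
Fix any product $\circ$. An uncertainty measure $U$ is admissible if and only if there is a finite non-negative Borel measure $\mu$ on $[0,1]$ such that
\begin{equation}\label{eq:main}
U(\cP)=\int_{[0,1]}F_\lambda(\cP)\,\mathrm{d}\mu(\lambda)\qquad\text{for every credal set }\cP .
\end{equation}
The measure $\mu$ is unique. Every such $U$ is additive for all products. Moreover, for credal sets on $d$ labels with $d_H(\cP,\cQ)\le\epsilon\le1/2$,
\begin{equation}\label{eq:modulus}
|U(\cP)-U(\cQ)|\le\mu([0,1])\,\big(\epsilon\log d+h(\epsilon)\big).
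\end{equation}
\end{theorem}

In particular, the class of admissible measures does not depend on the notion of independence. Whether $U$ measures total, aleatoric, or epistemic uncertainty is decided by its values on the two coins, which by \eqref{eq:values} are
\begin{equation}\label{eq:coins}
U(u_2)=\int(2\lambda-1)\,\mathrm{d}\mu,\qquad U(\Delta_2)=\int\lambda\,\mathrm{d}\mu .
\end{equation}

\begin{corollary}\label{cor:tuau}
Upper entropy is the only admissible $U$ with $U(u_2)=U(\Delta_2)=1$. Lower entropy is the only $U$ such that $-U$ is admissible, $U(u_2)=1$, and $U(\Delta_2)=0$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
\textbf{Measure} & $\mu$ & $U(u_2)$ & $U(\Delta_2)$\\
\midrule
Upper entropy $S^*$ & $\delta_1$ & $1$ & $1$\\
Negative lower entropy $-S_*$ & $\delta_0$ & $-1$ & $0$\\
Capacity $C$ & $2\delta_{1/2}$ & $0$ & $1$\\
Entropy difference $S^*-S_*$ & $\delta_0+\delta_1$ & $0$ & $1$\\
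\bottomrule
\end{tabular}
\caption{Four admissible measures and their representing measures.}
\end{table}

\subsection{Epistemic uncertainty: from capacity to the entropy difference}
For EU, the axioms leave an infinite-dimensional family with a least and a greatest element.

\begin{theorem}\label{thm:eu}
The formula $U=2\int F_\lambda\,\mathrm{d}\nu(\lambda)$ is a bijection between the Borel probability laws $\nu$ on $[0,1]$ with mean $1/2$ and the EU measures. Every EU measure $U$ has the following properties.
\begin{enumerate}
\item[(a)] $C\le U\le S^*-S_*$, and both bounds are themselves EU measures.
\item[(b)] On each label space, $U$ satisfies A1, A2, and A4'. Moreover, $U(\cP)\ge\diam(\cP)^2/(2\ln2)$.
\item[(c)] Merging labels never increases $U$ if and only if $U=C$.
\item[(d)] $U$ violates A5. It is not translation invariant, even on two labels, and hence is not a function of volume there.
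\item[(e)] There is a compact convex set $K\subset\mathbb{R}^2$ such that, for every credal set $\cP$,
\[
U(\cP)=\frac{\mathrm{d}}{\mathrm{d}s}\Big|_{s=0^+}\mathrm{Vol}_2\big(K+sD(\cP)\big).
\]
\end{enumerate}
\end{theorem}

Part (a) gives the entropy difference an axiomatic meaning as the most cautious EU measure. Part (b) removes the defect in \citet[Example 1]{sale}, where a triangle flattens to a segment and loses its volume while remaining imprecise. An EU measure varies continuously along that sequence and has a positive limit.

In (d), the conflict with A5 is elementary, and we claim no novelty for it. The lack of translation invariance has been raised as an objection to $S^*-S_*$ \citep{hds}, and we now see that every EU measure shares it. By (e), volume does retain a role. It has to be applied to the diagram, where it takes the form of a mixed area. For capacity, $K$ is the segment from $(0,0)$ to $(1,1)$. For the entropy difference, it is the triangle $D(\Delta_2)$.

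\begin{example}\label{ex:merge}
The credal set $\Delta_2\otimes u_L$ describes two groups of $L$ classes. The probabilities of the groups are unknown, and within each group the class is uniform. Every EU measure assigns it the value $1$. Now merge the first group into a single class. The result is the segment $\cR_L$ joining a point mass to a uniform law on $L$ other labels. Its capacity is still $1$, but its entropy difference is $\log(L+1)$. The proof of (c) shows that $U(\cR_L)\to\infty$ for every EU measure other than capacity.
\end{example}

\subsection{A geometric measure, but only without A5'}
Robustness cannot be replaced by ordinary continuity in Theorem~\ref{thm:main}. The minimax regret $\log\sum_y\max_{p\in\cP}p(y)$ of \citet{shtarkov} is continuous and satisfies A3, A5', A6, and A7', because upper probabilities of single labels multiply under every product. It violates A8, since it equals $0$ on $u_d$ and $\log(1+\epsilon(d-1))$ on $(1-\epsilon)u_d+\epsilon\Delta_d$.

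The need for A5' is less evident, and the example that shows it is geometric. The coordinatewise square root $p\mapsto\sqrt p$ maps the simplex into the unit sphere, and the \textit{Fisher--Rao distance} of $p$ and $q$ is $2\arccos\langle\sqrt p,\sqrt q\rangle$. For a positive semidefinite matrix $\rho$ of trace one, let $S_{\mathrm{vN}}(\rho)$ be the Shannon entropy of its eigenvalues. Define
\[
V(\cP)\coloneqq\max\Big\{S_{\mathrm{vN}}(\rho):\rho\in\conv\{\sqrt p\,\sqrt p^{\,\top}:p\in\cP\}\Big\}.
\]
One may read $2^{V(\cP)}$ as the effective dimension of $\cP$ on the sphere. The expression is familiar in other settings. It is the capacity of a quantum channel with pure signal states \citep{hausladen}, and the logarithm of a maximal weighted Vendi score \citep{vendi}. What matters here is that it is additive on products of credal sets, although these contain many laws that are not products.

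\begin{theorem}\label{thm:fr}
The measure $V$ has the following properties.
\begin{enumerate}
\item[(a)] It satisfies A1--A3, A4', A7', and A8. It vanishes exactly on precise sets, and $V(\Delta_d)=\log d$.
\item[(b)] It satisfies A6 for strong independence and for epistemic independence.
\item[(c)] If some bijection from $\cP$ to $\cQ$ preserves Fisher--Rao distances, then $V(\cP)=V(\cQ)$. On two labels, $V(\cP)=h(\sin^2(L/4))$, where $L\in[0,\pi]$ is the Fisher--Rao length of $\cP$.
\item[(d)] It violates A5', since $V(u_2\ltimes\Delta_2)\ge3/2$.
\end{enumerate}
\end{theorem}

Thus a strictly increasing function of the Fisher--Rao volume of binary credal sets extends to any number of classes as a robust, additive, and isometry-invariant measure.

\section{Conclusion}\label{sec:concl}
Robustness in high dimensions, which the volume lacks, is restrictive enough to yield a complete classification. Together with monotonicity, additivity, label invariance, and sub-additivity for a fair coin, it reduces every credal set to a planar diagram. Total and aleatoric uncertainty are then determined by their values on two coins, and EU lies between capacity and the entropy difference. If coarser labels should never carry more EU, capacity is the only choice.

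The classification concerns measures defined on all finite label spaces at once. It does not restrict a measure designed for one fixed number of classes, and it makes no claim about empirical performance. Theorem~\ref{thm:fr} shows that the family becomes strictly larger without A5', under both strong and epistemic independence. We have not determined that larger family.

\begin{thebibliography}{99}\small
\bibitem[Abell\'an and Klir(2005)]{ak} J.~Abell\'an and G.~J. Klir. Additivity of uncertainty measures on credal sets. \emph{Int. J. General Systems}, 34, 2005.
\bibitem[Abell\'an et~al.(2006)]{akm} J.~Abell\'an, G.~J. Klir, and S.~Moral. Disaggregated total uncertainty measure for credal sets. \emph{Int. J. General Systems}, 35, 2006.
\bibitem[Abell\'an and Moral(2000)]{am} J.~Abell\'an and S.~Moral. A non-specificity measure for convex sets of probability distributions. \emph{Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems}, 8, 2000.
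\bibitem[Audenaert(2007)]{audenaert} K.~M.~R. Audenaert. A sharp continuity estimate for the von Neumann entropy. \emph{J. Phys. A}, 40, 2007.
\bibitem[Bennett et~al.(2002)]{bsst} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. \emph{IEEE Trans. Inf. Theory}, 48, 2002.
\bibitem[Bronevich and Klir(2010)]{bk} A.~Bronevich and G.~J. Klir. Measures of uncertainty for imprecise probabilities: an axiomatic approach. \emph{Int. J. Approximate Reasoning}, 51, 2010.
\bibitem[Bronevich and Rozenberg(2021)]{br} A.~G. Bronevich and I.~N. Rozenberg. Generalized Hartley measures on credal sets. In \emph{ISIPTA}, PMLR 147, 2021.
\bibitem[Chau et~al.(2025)]{chau} S.~L. Chau, M.~Caprio, and K.~Muandet. Integral imprecise probability metrics. In \emph{NeurIPS}, 2025.
\bibitem[Christensen et~al.(2026)]{christensen} J.~L. Christensen, C.~F. Baumgartner, M.~R. Hannemose, A.~B. Dahl, and V.~A. Dahl. Structural limits of the information-theoretic uncertainty decomposition. arXiv:2609.39591, 2026.
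\bibitem[Couso et~al.(1999)]{couso} I.~Couso, S.~Moral, and P.~Walley. Examples of independence for imprecise probabilities. In \emph{ISIPTA}, 1999.
\bibitem[Cover and Thomas(2006)]{cover} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem[Depeweg et~al.(2018)]{depeweg} S.~Depeweg, J.~M. Hern\'andez-Lobato, F.~Doshi-Velez, and S.~Udluft. Decomposition of uncertainty in Bayesian deep learning for efficient and risk-sensitive learning. In \emph{ICML}, 2018.
\bibitem[Donald et~al.(2002)]{donald} M.~J. Donald, M.~Horodecki, and O.~Rudolph. The uniqueness theorem for entanglement measures. \emph{J. Math. Phys.}, 43, 2002.
\bibitem[Feinstein(1954)]{feinstein} A.~Feinstein. A new basic theorem of information theory. \emph{IRE Trans. Inf. Theory}, 4, 1954.
\bibitem[Friedman and Dieng(2023)]{vendi} D.~Friedman and A.~B. Dieng. The Vendi score: a diversity evaluation metric for machine learning. \emph{Trans. Machine Learning Research}, 2023.
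\bibitem[Gonz\'alez-Garc\'ia et~al.(2026)]{gonzalez} X.~Gonz\'alez-Garc\'ia, S.~L. Chau, J.~Rodemann, M.~Caprio, K.~Muandet, H.~Bustince, S.~Destercke, E.~H\"ullermeier, and Y.~Sale. Quantification of credal uncertainty: a distance-based approach. arXiv:2603.27270, 2026.
\bibitem[Harmanec(1995)]{harmanec} D.~Harmanec. Toward a characterization of uncertainty measure for the Dempster--Shafer theory. In \emph{UAI}, 1995.
\bibitem[Hausladen et~al.(1996)]{hausladen} P.~Hausladen, R.~Jozsa, B.~Schumacher, M.~Westmoreland, and W.~K. Wootters. Classical information capacity of a quantum channel. \emph{Phys. Rev. A}, 54, 1996.
\bibitem[H\"ullermeier et~al.(2022)]{hds} E.~H\"ullermeier, S.~Destercke, and M.~H. Shaker. Quantification of credal uncertainty in machine learning: a critical analysis and empirical comparison. In \emph{UAI}, 2022.
\bibitem[H\"ullermeier and Waegeman(2021)]{hw} E.~H\"ullermeier and W.~Waegeman. Aleatoric and epistemic uncertainty in machine learning: an introduction to concepts and methods. \emph{Machine Learning}, 110, 2021.
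\bibitem[Impagliazzo et~al.(1989)]{ill} R.~Impagliazzo, L.~A. Levin, and M.~Luby. Pseudo-random generation from one-way functions. In \emph{STOC}, 1989.
\bibitem[Lesche(1982)]{lesche} B.~Lesche. Instabilities of R\'enyi entropies. \emph{J. Stat. Phys.}, 27, 1982.
\bibitem[Mu et~al.(2021)]{mpst1} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica}, 89, 2021.
\bibitem[Mu et~al.(2024)]{mpst2} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz. Monotone additive statistics. \emph{Econometrica}, 92, 2024.
\bibitem[Nielsen and Chuang(2000)]{nc} M.~A. Nielsen and I.~L. Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2000.
\bibitem[Rubboli et~al.(2026)]{rubboli} R.~Rubboli, E.~Haapasalo, and M.~Tomamichel. A complete characterisation of conditional entropies. arXiv:2601.23213, 2026.
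\bibitem[Sale et~al.(2023)]{sale} Y.~Sale, M.~Caprio, and E.~H\"ullermeier. Is the volume of a credal set a good measure for epistemic uncertainty? In \emph{UAI}, 2023. arXiv:2306.09586.
\bibitem[Schneider(2014)]{schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, 2nd edition, 2014.
\bibitem[Shtarkov(1987)]{shtarkov} Yu.~M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23, 1987.
\bibitem[van Dam and Hayden(2003)]{vdh} W.~van Dam and P.~Hayden. Universal entanglement transformations without communication. \emph{Phys. Rev. A}, 67, 2003.
\bibitem[Walley(1991)]{walley} P.~Walley. \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, 1991.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:diagram}]
The set $G=\conv\{(p,S(p)):p\in\cP\}$ is compact and consists exactly of the pairs $(\bar p_\pi,\AU(\pi))$. The diagram is its image under $(m,a)\mapsto(a,S(m))$, so it is compact. The set
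\[
D^+=\{(a,t):\AU(\pi)\le a\text{ and }t\le\TU(\pi)\text{ for some ensemble }\pi\text{ in }\cP\}
\]
is therefore closed. It is convex because $\AU$ is affine and $\TU$ is concave in $\pi$. A nonzero linear form that is bounded above on $D^+$ is a positive multiple of $\lambda t-(1-\lambda)a$ for some $\lambda\in[0,1]$. By separation, the right-hand side of \eqref{eq:halfplanes} equals $D^+\cap\{a\le t\}$. It contains $D(\cP)$ by Jensen's inequality.

Conversely, suppose that $\AU(\pi)\le a\le t\le\TU(\pi)$. Mix $\pi$, with a weight running from $0$ to $1$, with the point mass at an entropy minimizer in $\cP$. Then $\AU$ does not increase, while $\TU$ moves continuously to $S_*(\cP)\le t$. So we may assume $\TU(\pi)=t$. Next, move all atoms of $\pi$ linearly to $\bar p_\pi$. Then $\TU$ stays fixed and $\AU$ moves continuously to $t$, passing through $a$. This proves \eqref{eq:halfplanes}, and with it convexity.

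As a maximum of affine functions of $\lambda$ with bounded slopes, $F_\lambda$ is convex and continuous. The stated values follow from the definition. For $\Delta_d$, use $\TU\le\log d$ and $\AU\ge0$, with equality for the uniform ensemble on the vertices.
\end{proof}

Four lemmas prepare the proof of Proposition~\ref{prop:compare}. Consider sequences of credal sets $\cR_n$ and $\cR_n'$ on label spaces of size $2^{O(n)}$. We write $\cR_n\preceq\cR'_n$ if, for large $n$, the two label spaces can be injected into a common one in such a way that
\[
\max_{r\in\cR_n}\min_{r'\in\cR'_n}\|r-r'\|\longrightarrow0 .
\]

\begin{lemma}\label{lem:approx}
If $U$ is admissible and $\cR_n\preceq\cR'_n$, then $U(\cR_n)\le U(\cR'_n)+o(n)$.
\end{lemma}

\begin{proof}
By A7', we may work on the common label space, which we may take to have between $n$ and $2^{O(n)}$ elements. Put $\cR''_n=\conv(\cR_n\cup\cR'_n)$. The distance to a convex set is a convex function, so $d_H(\cR''_n,\cR'_n)\to0$. Now A3 and A8 give $U(\cR_n)\le U(\cR''_n)=U(\cR'_n)+o(n)$.
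\end{proof}

The next lemma uses the embezzling distribution of \citet{vdh}. Let $H_B=\sum_{i=1}^B1/i$ and $e_B(i)=1/(iH_B)$ for $1\le i\le B$.

\begin{lemma}\label{lem:embezzle}
Suppose that each of the probability vectors $p,p'$ has at most $N$ nonzero entries, all of them at most $\beta$. Then the decreasing rearrangements of $p\otimes e_B$ and $p'\otimes e_B$, padded with zeros, are at distance at most $(1+\ln(\beta N))/H_B$.
\end{lemma}

\begin{proof}
For $x>0$, the number of entries of $p\otimes e_B$ that are at least $x$ is at most $\sum_yp(y)/(xH_B)=1/(xH_B)$. Its $i$th largest entry $x_i$ is therefore at most $1/(iH_B)$. Also $x_i\le\beta/H_B$, and $x_i=0$ for $i>NB$. The same bounds hold for the entries $x_i'$ of the second rearrangement. Since $\beta N\ge1$ and $H_B\ge\ln B$,
\[
1+\|x-x'\|=\sum_i\max\{x_i,x_i'\}\le\frac1{H_B}\int_0^{NB}\min\{\beta,1/z\}\,\mathrm{d}z=\frac{1+\ln(\beta NB)}{H_B}\le1+\frac{1+\ln(\beta N)}{H_B}.\qedhere
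\]
\end{proof}

We now define the simplices through which the comparison passes. Let $(a_j,t_j)_{j\in J}$ be a nonempty finite family with $0\le a_j\le t_j$. For each $n$, put $\ell_j=\lfloor na_j\rfloor$ and $k_j=\lfloor nt_j\rfloor$, and consider the labels
\[
(j,m,v),\qquad j\in J,\quad m\in\{0,1\}^{k_j-\ell_j},\quad v\in\{0,1\}^{\ell_j}.
\]
Let $w_{j,m}$ be the uniform law on the labels with first coordinates $(j,m)$. We call $\cW_n=\conv\{w_{j,m}\}$ the \textit{flat simplices} of the family.

\begin{lemma}[Packing]\label{lem:pack}
Let $U$ be admissible, and let $\cW_n$ be the flat simplices of $(a_j,t_j)_{j\in J}$. Suppose that, for some $\delta>0$, all the points $(a_j,t_j+\delta)$ lie in $D(\cP)$. Then $U(\cW_n)\le nU(\cP)+o(n)$.
\end{lemma}

\begin{proof}
We begin with the greedy code construction of \citet{feinstein}. Fix $j$ and omit it from the notation. Choose an ensemble $\pi$ in $\cP$ with $\AU(\pi)=a$ and $\TU(\pi)=t+\delta$. Draw $p_1,\dots,p_n$ independently from $\pi$, set $p=p_1\otimes\dots\otimes p_n$, and draw $Y$ from $p$. The unconditional law of $Y$ is $q=\bar p_\pi^{\otimes n}$. Both $-\log p(Y)$ and $-\log q(Y)$ are sums of $n$ i.i.d.\ bounded variables, whose means are $a$ and $t+\delta$, respectively. Put $s_n=n^{2/3}$ and
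\[
G(p)=\big\{y:\ 2^{-na-s_n}\le p(y)\le2^{-na+s_n},\ \ q(y)\le2^{-n(t+\delta)+s_n}\big\}.
\]
Then $|G(p)|\le2^{na+s_n}$, and Chebyshev's inequality gives $\mathbb{E}[p(G(p))]\to1$. Hence
\[
\epsilon_n\coloneqq1-\mathbb{E}[p(G(p))]+2^{-n\delta+2s_n+1}\longrightarrow0 .
\]

We select, one after another, $2^{k-\ell}\le2^{n(t-a)+1}$ realizations $p^m$ of $p$ and disjoint sets $E_m\subseteq G(p^m)$ with $p^m(E_m)\ge1-\epsilon_n$. At any stage, the union $Z$ of the sets already selected satisfies
\[
\mathbb{E}[p(Z)]=q(Z)\le2^{n(t-a)+1}\,2^{na+s_n}\,2^{-n(t+\delta)+s_n}=2^{-n\delta+2s_n+1}.
\]
So some realization has $p(G(p)\setminus Z)\ge1-\epsilon_n$, and the selection can continue with the set $G(p)\setminus Z$.

Restore the index $j$, and let $\tilde p^{j,m}$ be $p^{j,m}$ conditioned on $E_{j,m}$. These two laws are at distance $o(1)$, uniformly in $(j,m)$. For large $n$, both $\tilde p^{j,m}$ and $w_{j,m}$ satisfy the hypothesis of Lemma~\ref{lem:embezzle} with $N=2^{na_j+s_n}$ and $\beta=2^{-na_j+s_n+1}$. Take $e=e_{2^n}$. The decreasing rearrangements of $w_{j,m}\otimes e$ and $\delta_j\otimes\tilde p^{j,m}\otimes e$, where $\delta_j$ is the point mass at $j\in J$, are then at distance $O(n^{-1/3})$.

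As $(j,m)$ varies, the laws $w_{j,m}\otimes e$ have disjoint supports, and so do the laws $\delta_j\otimes\tilde p^{j,m}\otimes e$. For each $(j,m)$, match the labels of the two supports in decreasing order of probability, until one support is exhausted. Identify matched labels and keep all other labels distinct. This gives a common label space on which all the approximations hold at once. Since $\delta_j\otimes p^{j,m}\in\Delta_{|J|}\circ\cP^{\circ n}$ by \eqref{eq:product}, convexity yields
\[
\cW_n\otimes e\preceq\big(\Delta_{|J|}\circ\cP^{\circ n}\big)\otimes e .
\]
The factor $e$ is precise, so A6 applies to both sides. By Lemma~\ref{lem:approx},
\[
U(\cW_n)+U(e)\le U(\Delta_{|J|})+nU(\cP)+U(e)+o(n),
\]
and $U(e)$ cancels.
\end{proof}

The opposite inequality is related to the reverse Shannon theorem of \citet{bsst}. A channel simulation may discard or create randomness, whereas our axioms allow only injective relabelings. We therefore hash reversibly and exchange the extracted bits for fresh ones.

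\begin{lemma}[Covering]\label{lem:cover}
Let $U$ be admissible, and let $0<2\delta\le S_*(\cQ)$. There is a finite family of points $(\alpha_j,\tau_j)\in D(\cQ)$ such that the flat simplices $\cW_n$ of $(\alpha_j-2\delta,\tau_j+3\delta)_{j}$ satisfy $nU(\cQ)\le U(\cW_n)+o(n)$.
\end{lemma}

\begin{proof}
Let $\cY$ be the label space of $\cQ$, and let $d=|\cY|$. Let $J$ be the set of integers $j\ge0$ with $(j-1)\delta\le S^*(\cQ)$. For $j\in J$, choose $(\alpha_j,\tau_j)$ with the smallest first coordinate among the points $(a,t)\in D(\cQ)$ with $t\ge(j-1)\delta$. Such points exist, and $\alpha_j\ge S_*(\cQ)\ge2\delta$. The parameters of $\cW_n$ are $\ell_j=\lfloor n(\alpha_j-2\delta)\rfloor$ and $k_j=\lfloor n(\tau_j+3\delta)\rfloor$.

For $y\in\cY^n$, let $\hat p_y$ be its empirical law. Partition $\cY^n$ into the classes $Z_j=\{y:j\delta\le S(\hat p_y)<(j+1)\delta\}$, $j\ge0$. For $j\in J$ and large $n$, fact (B1) gives
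\begin{equation}\label{eq:size}
|Z_j|\le(n+1)^d2^{n(j+1)\delta}\le(n+1)^d2^{n(\tau_j+2\delta)}\le2^{k_j}.
\end{equation}

\textit{Step 1: on $Z_j$, typical probabilities are small.} By \eqref{eq:product}, every $r\in\cQ^{\circ n}$ can be written as $r(y)=\prod_{i=1}^np_i(y_i)$, where $p_i\in\cQ$ depends on $y_1,\dots,y_{i-1}$. Let $\pi_y$ be the ensemble giving weight $1/n$ to each of $p_1,\dots,p_n$. For $Y\sim r$ and $z\in\cY$, consider
\[
\sum_{i=1}^n\big(\mathbf 1\{Y_i=z\}-p_i(z)\big)\qquad\text{and}\qquad\sum_{i=1}^n\big(-\log p_i(Y_i)-S(p_i)\big).
\]
These are sums of martingale differences. The second moments of the summands are bounded in terms of $d$ alone, because $x\log^2x$ is bounded on $(0,1]$. By Chebyshev's inequality and the uniform continuity of $S$, the set
\[
G_r=\big\{y:\ |S(\hat p_y)-\TU(\pi_y)|\le\delta,\ \ r(y)\le2^{-n(\AU(\pi_y)-\delta)}\big\}
\]
has $r(G_r)\ge1-O(1/n)$, uniformly in $r$. If $y\in G_r\cap Z_j$, then $\TU(\pi_y)\ge(j-1)\delta$. It follows that $j\in J$ and $\AU(\pi_y)\ge\alpha_j$. Write the restriction of $r$ to $G_r\cap Z_j$ as $c_jr_j$, with $r_j$ a probability vector, and ignore the indices with $c_j=0$. We have shown that
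\begin{equation}\label{eq:pieces}
\sum_{j\in J}c_j\ge1-O(1/n),\qquad\max_yr_j(y)\le2^{-n(\alpha_j-\delta)}/c_j .
\end{equation}

\textit{Step 2: reversible hashing.} This is the leftover hash argument of \citet{ill}. By \eqref{eq:size}, we may regard $Z_j$ as a subset of the field with $2^{k_j}$ elements, which we identify linearly with $\{0,1\}^{k_j}$. For a field element $s$, define the bijection $\varphi_s(y)=sy$ if $s\ne0$, and put $\varphi_0(y)=y$. Split $\varphi_s(y)=(x,m)$ into its first $\ell_j$ bits and the remaining ones. If $y\ne y'$, exactly $2^{k_j-\ell_j}-1$ nonzero values of $s$ give the same $x$ for both. For uniform $s$, such a collision therefore has probability at most $2^{-\ell_j}$.

Let $y\sim r_j$ be independent of $s$, and let $\xi$ be the law of $(s,x)$. Then $\sum\xi^2\le2^{-k_j}(\max r_j+2^{-\ell_j})$. By the Cauchy--Schwarz inequality and \eqref{eq:pieces},
\begin{equation}\label{eq:hash}
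\|\xi-u_{2^{k_j+\ell_j}}\|\le\Big(2^{k_j+\ell_j}\sum\xi^2-1\Big)^{1/2}\le\big(2^{\ell_j}\max r_j\big)^{1/2}\le2^{-n\delta/2}/\sqrt{c_j}.
\end{equation}

\textit{Step 3: one relabeling for all $r$.} Let $\kappa=(s_j,v_j)_{j\in J}$, with $s_j\in\{0,1\}^{k_j}$ and $v_j\in\{0,1\}^{\ell_j}$. This is a string of $b=O(n)$ bits, and we give it the uniform law $u=u_{2^b}$. For $y\in Z_j$ with $j\in J$, compute $(x,m)=\varphi_{s_j}(y)$, and let $\kappa'$ be $\kappa$ with $v_j$ replaced by $x$. Relabel
\[
(y,\kappa)\longmapsto\big(\kappa',(j,m,v_j)\big).
\]
The image determines $j,s_j,x,m$, hence $y$, and it also determines $\kappa$. Send all remaining pairs $(y,\kappa)$ to distinct new labels. The resulting map is injective and does not depend on $r$.

Under $r_j\otimes u$, the string $v_j$ is uniform and independent of $(\kappa',m)$. So the conditional law of $(j,m,v_j)$ given $\kappa'$ is a mixture of the $w_{j,m}$ and lies in $\cW_n$. The distance of the law of $\kappa'$ from $u$ is the left-hand side of \eqref{eq:hash}. Replace that law by $u$ and keep the conditional laws, choosing them arbitrarily in $\cW_n$ where they are undefined. This gives an element of $u\ltimes\cW_n$ at the same distance from the image of $r_j\otimes u$. By \eqref{eq:pieces} and convexity, the image of $r\otimes u$ is within $|J|2^{-n\delta/2}+O(1/n)$ of $u\ltimes\cW_n$. Thus
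\[
\cQ^{\circ n}\otimes u\preceq u\ltimes\cW_n .
\]
By A6, the value of $U$ on the left is $nU(\cQ)+bU(u_2)$. The set on the right is $u_2\ltimes(u_2\ltimes(\cdots\ltimes\cW_n))$, so $b$ applications of A5' bound its value by $bU(u_2)+U(\cW_n)$. Lemma~\ref{lem:approx} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
We first show that, for every product,
\begin{equation}\label{eq:Fadd}
F_\lambda(\cP\circ\cQ)=F_\lambda(\cP)+F_\lambda(\cQ).
\end{equation}
Products of ensembles give ``$\ge$''. Conversely, let $\pi$ be an ensemble in $\cP\ltimes\cQ$, and write each of its atoms as $p(y)q_y(z)$. Draw an atom from $\pi$ and then $Y$ from $p$. Let $\pi_1$ be the law of $p$ and $\pi_2$ the law of $q_Y$. The chain rule gives $\AU(\pi)=\AU(\pi_1)+\AU(\pi_2)$. The marginals of $\bar p_\pi$ are $\bar p_{\pi_1}$ and $\bar p_{\pi_2}$, so $\TU(\pi)\le\TU(\pi_1)+\TU(\pi_2)$. This gives ``$\le$''.

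Next suppose that $F_\lambda(\cQ)+1\le F_\lambda(\cP)$ for all $\lambda$. Taking $\lambda=0$ shows that $S_*(\cQ)\ge1$, so Lemma~\ref{lem:cover} applies with $\delta=1/4$. By \eqref{eq:halfplanes}, the points $(\alpha_j-2\delta,\tau_j+4\delta)$ lie in $D(\cP)$. Lemma~\ref{lem:pack} therefore applies to the same flat simplices, and
\[
nU(\cQ)\le U(\cW_n)+o(n)\le nU(\cP)+o(n).
\]
Hence $U(\cQ)\le U(\cP)$ in this case.

Finally, suppose only that $F_\lambda(\cQ)\le F_\lambda(\cP)$ for all $\lambda$, which by \eqref{eq:halfplanes} is equivalent to $D(\cQ)\subseteq D(\cP)$. Since $F_\lambda(\Delta_4)-F_\lambda(u_2)=1$, the previous case applies to $\cQ^{\circ N}\circ u_2$ and $\cP^{\circ N}\circ\Delta_4$. Thus $NU(\cQ)+U(u_2)\le NU(\cP)+U(\Delta_4)$ for every $N$. Divide by $N$ and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $F_\lambda$ satisfies A3 and A7' by definition. By \eqref{eq:Fadd}, it satisfies A6 for every product, and A5' with equality. If $d_H(\cP,\cQ)\le\epsilon\le1/2$, move each atom of an ensemble in one set to a nearest point of the other. The mean moves by at most $\epsilon$. By (B2), each of $\AU$ and $\TU$ changes by at most $\epsilon\log d+h(\epsilon)$, and so does $F_\lambda$. Integration shows that \eqref{eq:main} is admissible and satisfies \eqref{eq:modulus}.

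Conversely, let $U$ be admissible. Write $F(\cP)$ for the continuous function $\lambda\mapsto F_\lambda(\cP)$. By \eqref{eq:Fadd}, the differences $F(\cP)-F(\cQ)$ form an additive group $\Gamma$. It contains the constant $1=F(\Delta_4)-F(u_2)$ and, since $F(\Delta_1)=0$, every $F(\cP)$. Set
\[
I\big(F(\cP)-F(\cQ)\big)=U(\cP)-U(\cQ).
\]
If $F(\cP)-F(\cQ)=F(\cP')-F(\cQ')$, then $F(\cP\circ\cQ')=F(\cP'\circ\cQ)$. So $I$ is well defined by Proposition~\ref{prop:compare} and A6. It is additive by A6, and non-negative on non-negative functions by Proposition~\ref{prop:compare}. Also $I(F(\cP))=U(\cP)$, because A6 and A7' give $U(\Delta_1)=0$.

The rule $I(f/N)=I(f)/N$ extends $I$ to a positive $\mathbb{Q}$-linear functional on the rational span of $\Gamma$. Comparison with rational constants gives $|I(f)|\le I(1)\max|f|$. Hence $I$ extends to a continuous linear functional on the uniform closure $X$ of this span, which is a real vector space.

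We claim that $X$ contains every continuous function on $[0,1]$. For a flat simplex,
\begin{equation}\label{eq:Fflat}
0\le F_\lambda(\cW_n)-\max_{j\in J}\big[\lambda k_j-(1-\lambda)\ell_j\big]\le\log|J|.
\end{equation}
For the lower bound, fix $j$ and take the uniform ensemble on the $w_{j,m}$. For the upper bound, take any ensemble, and let $c_j$ be the probability that its mean gives to the labels with first coordinate $j$. Then $\TU\le\log|J|+\sum_jc_jk_j$, and $\AU\ge\sum_jc_j\ell_j$ by concavity of $S$.

Apply \eqref{eq:Fflat} to the family consisting of $(0,\theta)$ and $(\theta,1)$, where $0<\theta<1$. It shows that $F(\cW_n)/n$ converges uniformly to
\[
\max\{\lambda\theta,\ \lambda-(1-\lambda)\theta\}=\lambda\theta+(\lambda-\theta)_+ .
\]
Since $X$ contains $1$ and $\lambda=F_\lambda(\Delta_2)$, it contains every $(\lambda-\theta)_+$, and hence every continuous piecewise affine function. The claim follows.

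The extended functional satisfies $|I(f)|\le I(1)\max|f|$ for all continuous $f$, so it is positive. The Riesz representation theorem now gives \eqref{eq:main}. The measure is unique because the functions $F(\cP)$ span a dense subspace.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuau}]
In the first case, \eqref{eq:coins} gives $\int(1-\lambda)\,\mathrm{d}\mu=0$ and $\int\lambda\,\mathrm{d}\mu=1$, so $\mu=\delta_1$. In the second, the measure representing $-U$ satisfies $\int\lambda\,\mathrm{d}\mu=0$ and $\int(2\lambda-1)\,\mathrm{d}\mu=-1$, so $\mu=\delta_0$. Both $S^*$ and $S_*$ have the stated properties by Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eu}]
By \eqref{eq:values}, an admissible measure is an EU measure exactly when $\int(2\lambda-1)\,\mathrm{d}\mu=0$ and $\int\lambda\,\mathrm{d}\mu=1$. This means that $\nu=\mu/2$ is a probability law with mean $1/2$.

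(a) Convexity in $\lambda$ gives $2F_{1/2}\le2\int F_\lambda\,\mathrm{d}\nu\le F_0+F_1$. The bounds correspond to $\nu=\delta_{1/2}$ and $\nu=(\delta_0+\delta_1)/2$.

(b) By (a), $0\le U\le\log d$ on $d$ labels, and \eqref{eq:modulus} gives A2. The largest gap between the upper and lower probability of an event is $\diam(\cP)$, which bounds $d_H(\cP,\{p\})$ for $p\in\cP$. So \eqref{eq:modulus} also gives A4'. Choose $p,q\in\cP$ at distance $\diam(\cP)$, with midpoint $m$. By (a) and (B3),
\[
U(\cP)\ge C(\cP)\ge\tfrac12\mathrm{KL}(p\,\|\,m)+\tfrac12\mathrm{KL}(q\,\|\,m)\ge\frac{\diam(\cP)^2}{2\ln2}.
\]

(c) Every ensemble in the merged credal set is the image of one in the original set. So capacity does not increase, by the data processing inequality in (B3). Conversely, the set $\cR_L$ of Example~\ref{ex:merge} contains laws of entropy $0$ and $\log L$. By \eqref{eq:values},
\[
U(\cR_L)\ge2\log L\int(2\lambda-1)_+\,\mathrm{d}\nu .
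\]
Since $\nu$ has mean $1/2$, the integral is positive unless $\nu=\delta_{1/2}$. If it is positive, then $U(\cR_L)>1=U(\Delta_2\otimes u_L)$ for large $L$.

(d) Relabel $\Delta_2\otimes u_2$ by $(y,z)\mapsto(y+z\bmod2,z)$. Both marginals become precise while the value of $U$ remains $1$, so A5 fails. Next, identify binary credal sets with intervals. By (a),
\[
U\big([0,\epsilon]\big)\ge h(\epsilon/2)-h(\epsilon)/2\ge\epsilon/2,\qquad U\Big(\Big[\frac{1-\epsilon}2,\frac{1+\epsilon}2\Big]\Big)\le1-h\Big(\frac{1+\epsilon}2\Big)=O(\epsilon^2).
\]
In the first estimate, the term $-x\log x$ of $h$ contributes $\epsilon/2$, and the other term contributes a non-negative amount by concavity. For small $\epsilon>0$, these two translates have different values.

(e) Let $v_\lambda=(-(1-\lambda),\lambda)$, so that $F_\lambda(\cP)$ is the support function of $D(\cP)$ at $v_\lambda$. Push the measure $|v_\lambda|\,\mathrm{d}\mu$ forward to the unit circle by $\lambda\mapsto v_\lambda/|v_\lambda|$, and add an atom of mass $\sqrt2$ at $(1,-1)/\sqrt2$. Since $\int v_\lambda\,\mathrm{d}\mu=(-1,1)$, the resulting measure $\sigma$ has barycenter zero. The added atom contributes nothing to the integral of the support function, because $\max_{D(\cP)}(a-t)=0$. That integral is therefore $U(\cP)$, and (B4) gives the assertion.
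\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fr}]
Write $\Omega(\cP)$ for the compact convex set of matrices in the definition of $V$.

(a) The bounds $0\le V\le\log d$, as well as A3 and A7', are immediate. The set $\Omega(\Delta_d)$ contains $1/d$ times the identity matrix. The set $\Omega(\cP)$ contains a matrix of rank at least two exactly when $\cP$ is not precise. If $\|p-q\|\le\epsilon$, then $\langle\sqrt p,\sqrt q\rangle\ge\sum_y\min\{p(y),q(y)\}\ge1-\epsilon$. The trace distance of the two rank-one matrices is then $(1-\langle\sqrt p,\sqrt q\rangle^2)^{1/2}\le\sqrt{2\epsilon}$. By convexity and (B2), $d_H(\cP,\cQ)\le\epsilon\le1/8$ implies
\[
|V(\cP)-V(\cQ)|\le\sqrt{2\epsilon}\,\log d+h(\sqrt{2\epsilon}).
\]
This proves A2, A4', and A8.

(b) Let $\cR$ be either of the two products. Then $\Omega(\cR)$ contains $\rho\otimes\rho'$ for all $\rho\in\Omega(\cP)$ and $\rho'\in\Omega(\cQ)$, so $V(\cR)\ge V(\cP)+V(\cQ)$. Every $r\in\cR$ can be written as $r(y,z)=q(z)p_z(y)=p(y)q_y(z)$, with $p_z\in\cP$ and $q_y\in\cQ$. The two partial traces of $\sqrt r\sqrt r^{\,\top}$ are therefore
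\[
\sum_zq(z)\sqrt{p_z}\sqrt{p_z}^{\,\top}\in\Omega(\cP)\qquad\text{and}\qquad\sum_yp(y)\sqrt{q_y}\sqrt{q_y}^{\,\top}\in\Omega(\cQ).
\]
By linearity, the partial traces of every element of $\Omega(\cR)$ lie in these sets. The reverse inequality follows from (B5).

(c) The nonzero eigenvalues of $\sum_ic_i\sqrt{p_i}\sqrt{p_i}^{\,\top}$ are those of the Gram matrix with entries $\sqrt{c_ic_j}\,\langle\sqrt{p_i},\sqrt{p_j}\rangle$. This matrix depends only on the weights and the Fisher--Rao distances. On two labels, the square roots of the elements of $\cP$ form an arc of angle $L/2$. If $v$ is its midpoint, every $\rho\in\Omega(\cP)$ satisfies $v^\top\rho v\ge\cos^2(L/4)\ge1/2$. Its larger eigenvalue is at least as large, so $S_{\mathrm{vN}}(\rho)\le h(\sin^2(L/4))$. Equal weights on the two endpoints give equality.

(d) The set $u_2\ltimes\Delta_2$ contains the four laws $(\delta_{(0,i)}+\delta_{(1,j)})/2$, $i,j\in\{0,1\}$. Equal weights on them give
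\[
\rho=\frac18\begin{pmatrix}2&0&1&1\\0&2&1&1\\1&1&2&0\\1&1&0&2\end{pmatrix},
\]
whose eigenvalues are $1/2,1/4,1/4,0$. Its entropy is $3/2$, while $V(u_2)+V(\Delta_2)=1$.
\end{proof}

\section{Information theory and planar convexity}\label{app:tools}
We use the following standard results.
\begin{itemize}
\item[(B1)] \textit{Types} \citep[Chapter 11]{cover}. On $d$ labels, at most $(n+1)^d2^{nc}$ sequences of length $n$ have an empirical law of entropy at most $c$.
\item[(B2)] \textit{Continuity of entropy} \citep{audenaert}. Let $\rho,\rho'$ be positive semidefinite $d\times d$ matrices of trace one whose trace distance satisfies $\frac12\operatorname{tr}|\rho-\rho'|\le\epsilon\le1/2$. Then $|S_{\mathrm{vN}}(\rho)-S_{\mathrm{vN}}(\rho')|\le\epsilon\log d+h(\epsilon)$. Diagonal matrices give the same bound for $S$ and total variation.
\item[(B3)] \textit{Pinsker's inequality and data processing} \citep{cover}. The relative entropy in bits satisfies $\mathrm{KL}(p\,\|\,q)\ge(2/\ln2)\|p-q\|^2$. Mutual information does not increase when a function is applied to one of its arguments.
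\item[(B4)] \textit{Minkowski's theorem and mixed area} \citep[Chapters 5 and 8]{schneider}. Let $\sigma$ be a finite non-negative Borel measure on the unit circle with $\int v\,\mathrm{d}\sigma(v)=0$. There is a compact convex set $K\subset\mathbb{R}^2$, possibly with empty interior, such that for all nonempty compact convex $D\subset\mathbb{R}^2$ and $s\ge0$,
\[
\mathrm{Vol}_2(K+sD)=\mathrm{Vol}_2(K)+s\int\max_{x\in D}\langle x,v\rangle\,\mathrm{d}\sigma(v)+s^2\,\mathrm{Vol}_2(D).
\]
\item[(B5)] \textit{Sub-additivity} \citep[Chapter 11]{nc}. If a positive semidefinite matrix $\rho$ of trace one on a tensor product has partial traces $\rho_1$ and $\rho_2$, then $S_{\mathrm{vN}}(\rho)\le S_{\mathrm{vN}}(\rho_1)+S_{\mathrm{vN}}(\rho_2)$, with equality for $\rho=\rho_1\otimes\rho_2$.
\end{itemize}

\end{document}
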